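# Learning Interacting Tier-based Patterns from Randomly Drawn Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for discovering the tiers of a phonological pattern assume that the pattern is categorical and that the learner receives a characteristic sample. We instead give the learner randomly drawn surface words, in which the probability of each symbol depends in an arbitrary way on the latest symbol of each of several hidden tiers. When the tiers are nested and their number is fixed, we show that the tiers and the probabilities can be learned in polynomial time and data. No lower bound is assumed on any probability or on the separation between contexts. The learner converges to a canonical hierarchy that contains every adequate hierarchy, level by level. Unless NP = RP, no such learner exists for two tiers that may cross, or for two nested tiers with a window of size 3. The same method predicts variable processes in which each target consults boundedly many arbitrary input tiers, with any fixed window size, provided that the inputs come from a Markov chain.

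**Keywords:** long-distance phonology; tiers; variation; probabilistic automata; PAC learning

## 1. Introduction

Many long-distance patterns in phonology become local once irrelevant segments are erased, leaving only a *tier* (Heinz et al., 2011). Tiers are not audible, so a learner has to discover them. Burness and McMullin (2021a) showed how to do this for functions in which each input element consults the latest output symbol on a single tier. Their result does not cover interacting processes, such as sibilant harmony and palatalization in Samala, where one segment consults two tiers. They conjectured that arbitrary sets of tiers are hard to learn from positive data. They also asked whether efficient learning survives when the tiers form a superset-subset hierarchy, a restriction that they had earlier proposed to avoid overgeneration (Burness and McMullin, 2020).

A second obstacle is the kind of data that such results require. A real corpus contains surface forms without underlying forms, it has gaps, and many of its long-distance patterns are only tendencies. Tier-based models are routinely fitted to such corpora (Hayes and Wilson, 2008; Gouskova and Gallagher, 2020; Mayer, 2021). To our knowledge, however, no method for inducing interacting tiers from them has a polynomial guarantee.

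This paper takes up both the question and the conjecture for a learner that has only a random corpus. Suppose that words over $n$ symbols are generated by any probabilistic grammar that consults the latest symbol on each of $t$ nested tiers. We prove that
$$(tnL)^{O(t)}\,\varepsilon^{-2}\log(2/\delta)$$
words, and time polynomial in that number, suffice to find $t$ nested tiers and a table of probabilities that reproduce the distribution of the first $L$ symbols to within $\varepsilon$, with probability $1-\delta$ (Theorem 18). The bound holds for every such grammar. We also prove that the task becomes NP-hard, already for two tiers, if nesting is dropped or the window is widened by one symbol (Theorem 19).

Sections 2 and 3 fix notation and define the grammars, and Section 4 reviews earlier learners. Section 5 shows that nested tiers can be chosen greedily. Section 6 shows how to predict symbols before the tiers are known, and Section 7 combines these results into the learner. Section 8 gives the hardness results, and Section 9 discusses what remains open.

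## 2. Preliminaries

Throughout, $\Delta$ is an alphabet of $n\ge2$ symbols and $\lambda$ is the empty string. A *tier* is a subset $T\subseteq\Delta$. The string $\mathtt{suff}^r_T(w)$ consists of the last $r$ symbols of $w$ that belong to $T$, or of all of them if there are fewer. We abbreviate $\mathtt{suff}^1_T$ to $\mathtt{last}_T$.

For a random string $X$, we write $X_{\le j}$ for its first $j$ symbols and $X_J$ for its symbols at the positions in $J$. For an event $A$, we write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$. The norm $\|\cdot\|$ is always the $\ell_1$ norm. A *box* is a set of strings of the form $A_1\times\dots\times A_m$ with each $A_j\subseteq\Delta$.

**Definition 1 (Sources and tails)** *A* source *$P$ is the law of a random sequence $X_1X_2\cdots$ over $\Delta$. We write $P(w)$ for the probability that the sequence begins with $w$, and call $w$* possible *if $P(w)>0$. For possible $w$, we put $P(z\mid w)=P(wz)/P(w)$ and let $P^h_w$ be the law of the next $h$ symbols after $w$. The* tail *of $w$ is the family $(P_w^h)_{h\ge1}$.*

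A finite word is represented by following it with endless copies of an end marker $\ltimes\in\Delta$. A sample consists of independent draws from the source, of which the learner reads a bounded prefix.

If a source $Q$ is given by a next-symbol law $Q^1_w$ for every string $w$, then $Q_w^h$ is defined for every $w$. Exchanging the next-symbol laws one position at a time gives the usual inequality
$$\|P_w^h-Q_w^h\|\le\sum_{|z|<h}P(z\mid w)\,\|P^1_{wz}-Q^1_{wz}\|,\tag{1}$$
where terms of probability zero are omitted. We also use the following fact about probability vectors $F,F'$ and numbers $p,p'\ge0$:
$$p\|F-F'\|\le\|pF-p'F'\|+|p-p'|\le2\|pF-p'F'\|.\tag{2}$$

## 3. Multi-tiered Sources

In a multi-tiered function, the tier suffixes determine what is written next. In a multi-tiered source, they determine the probability of what is written next.

**Definition 2 (Multi-tiered sources)** *Tiers $\Theta=(T_1,\dots,T_t)$* generate *$P$ with window $k$ if, for possible $w$, the law $P_w^1$ is determined by the* state
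$$\sigma_\Theta(w)=(\mathtt{suff}^{k-1}_{T_1}(w),\dots,\mathtt{suff}^{k-1}_{T_t}(w)).$$
*The map from states to laws is the* table. *We call $\Theta$ a* hierarchy of height $t$ *if $T_1\subseteq\dots\subseteq T_t$. The window is $k=2$ unless stated otherwise.*

The state of $wc$ is determined by $c$ and the state of $w$. The state of a possible string therefore determines its whole tail. The table is unrestricted: it may contain zeros, and the tiers may reinforce or override one another in any way.

Samala illustrates the definition (Applegate, 1972; Burness and McMullin, 2021a). When words are read from right to left, the choice between [s] and [ʃ] depends both on the nearest sibilant and on the adjacent segment. The relevant hierarchy has the sibilants as its inner tier and the whole alphabet as its outer tier. A table over this hierarchy can express the priority of harmony over palatalization, any rate of exceptions to either process, and the local phonotactics.

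Two recodings widen the scope of the model. First, suppose that the next symbol also depends on the state of a known deterministic automaton, which might record syllable position or a long local window. We then pair each symbol with the automaton state reached on reading it. Second, suppose that a variable process rewrites the symbols of a time-homogeneous Markov chain one for one, consulting a hierarchy of output tiers. We then pair each output symbol with its input. In both cases the sequence of pairs is generated by a hierarchy of height $t+1$, obtained by lifting the $t$ tiers to pairs and adding the set of all pairs.

## 4. Previous Learning Results

For categorical languages, a hidden tier can be identified from a characteristic sample (Jardine and Heinz, 2016; Jardine and McMullin, 2017), and there are learners for multiple tiers with window 2 (McMullin et al., 2019; Swanson, 2025). For total functions with window 2, Burness and McMullin (2019, 2021a) identify one tier per function or per target, and Burness and McMullin (2021b) reduce the running time to quadratic. Their method rests on the fact that the union of two adequate tiers is adequate. There is thus a largest adequate tier, which is reached by discarding symbols that give conflicting evidence. We borrow both the canonical tier and the strategy of elimination from them.

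The trees in Section 6 are related to decision lists (Rivest, 1987), decision trees of bounded rank (Ehrenfeucht and Haussler, 1989; Barceló et al., 2025) and prediction suffix trees (Ron et al., 1996). With deterministic labels, two conflicting examples refute a proposed context. With random labels they refute nothing, since a wrong context merely shows an average of several laws. Kearns and Schapire (1994) overcome this for decision lists by restricting the order of the probabilities. We leave the probabilities free and use the way in which the contexts are generated.

Multi-tiered sources are probabilistic deterministic automata. Learning such automata in general is at least as hard as learning noisy parities (Kearns et al., 1994). State-merging learners accordingly take time polynomial in $1/\mu$, where any two states must differ by $\mu$ on the probability of some string (Clark and Thollard, 2004). Spectral learners depend similarly on a nonsingularity parameter (Mossel and Roch, 2006).

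For our sources, $\mu$ can be exponentially small. Consider a word that begins with $a$ or $b$, continues with $r$ fair choices between fresh pairs of symbols, and ends with $a'$ or $b'$ in agreement with its first symbol. A hierarchy of height 2 generates it. The tails of $a$ and $b$ have disjoint supports, but they differ by at most $2^{-r}$ on each continuation.

## 5. Canonical Tiers

A symbol on the innermost tier resets the source, since it overwrites every component of the state. A symbol on the second tier overwrites everything but the first component, and so on. This suggests building a hierarchy from the inside out, putting on each tier every symbol that behaves in the required way. The danger is that a superfluous symbol on an inner tier may erase information needed at a later stage. We show that this does not happen, even when the symbols are tested only approximately.

**Definition 3 (Dispersion)** *For a finite nonempty set $W$ of possible strings,*
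$$\mathtt{disp}_h(W)=\frac{\sum_{w,w'\in W}P(w)P(w')\,\|P_w^h-P_{w'}^h\|}{\sum_{w\in W}P(w)}.$$
*The empty set has dispersion zero.*

Dispersion is nondecreasing in $h$. For a law $F$ on $\Delta^h$, put $\mathtt{cost}(F)=\sum_{w\in W}P(w)\|P^h_w-F\|$. Averaging, the triangle inequality and convexity respectively give the following for nonempty $W$.

- (D1) Some $w_0\in W$ has $\mathtt{cost}(P^h_{w_0})\le\mathtt{disp}_h(W)$.
- (D2) Every $F$ has $\mathtt{disp}_h(W)\le2\,\mathtt{cost}(F)$.
- (D3) The mean $\bar F$ of the laws $P_w^h$, weighted by $P(w)$, has $\mathtt{cost}(\bar F)\le\mathtt{disp}_h(W)$.

**Definition 4 (Defect and residual)** *Fix $L\ge1$ and a hierarchy $H_1\subseteq\dots\subseteq H_s$. Let $\sigma_s(w)=(\mathtt{last}_{H_1}(w),\dots,\mathtt{last}_{H_s}(w))$, with $\sigma_0$ constant. The* defect *of a symbol $c$ at level $s+1$ and the* residual *at level $s$ are*
$$e^h_{s+1}(c)=\sum_\beta\mathtt{disp}_h\{wc\text{ possible}:|w|<L,\ \sigma_s(wc)=\beta\},$$
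$$\rho^h_s=\sum_\beta\mathtt{disp}_h\{w\text{ possible}:|w|<L,\ \sigma_s(w)=\beta\}.$$
*We call the sets in these sums* classes.

Informally, the defect measures what would be lost by putting $c$ on the next tier. The residual measures what the tiers chosen so far fail to explain.

**Lemma 5 (Stable extension of tiers)** *Let the hierarchy $\Theta=(T_1,\dots,T_t)$ generate $P$. Let $1\le s\le t$, and let $H_1\subseteq\dots\subseteq H_s$ satisfy $T_s\subseteq H_s$. Put $E=\sum_{a\in H_s}e_s^{h+L}(a)$.*

1. *If $s<t$, then $e^h_{s+1}(c)\le4LE$ for every $c\in T_{s+1}\cup H_s$.*
2. *If $s=t$, then $\rho_t^h\le4LE$.*

**Proof** Let $W_\beta$ be the set of possible strings $x$ with $|x|\le L$ and $\sigma_s(x)=\beta$ that are empty or end in a symbol of $H_s$. The empty string is alone in its set. If $x$ ends in $a\in H_s$, then $\sigma_s(x)=(\sigma_{s-1}(x),a)$. Hence
$$\sum_\beta\mathtt{disp}_{h+L}(W_\beta)=E.$$
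For $c\in H_s$, the nonempty classes of $e^h_{s+1}(c)$ are among the sets $W_\beta$, so $e^h_{s+1}(c)\le E$.

We treat the remaining cases together. For part 1 with $c\in T_{s+1}\setminus H_s$, let $Z$ consist of the strings $uc$ with $u\in(\Delta\setminus H_s)^*$ and $|u|<L$. For part 2, let $Z$ consist of these strings $u$ themselves. In either case the class of $\beta$ is contained in $W_\beta Z$.

No symbol of a string in $Z$ lies on $T_1,\dots,T_s$, and in part 1 its final symbol $c$ lies on all of $T_{s+1},\dots,T_t$. For fixed $x$, the state $\sigma_\Theta(xz)$ is therefore the same for all $z\in Z$. So there is a law $F_x$ such that $P^h_{xz}=F_x$ whenever $z\in Z$ and $xz$ is possible. If there is no such $z$, choose $F_x$ arbitrarily.

For nonempty $W_\beta$, choose $x_0\in W_\beta$ by (D1) with horizon $h+L$. For each $x\in W_\beta$ and each length $i\le L$, inequality (2) gives
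$$\begin{aligned}\sum_{z\in Z,\,|z|=i}P(z\mid x)\|F_x-F_{x_0}\|&\le2\sum_{z\in Z,\,|z|=i}\|P(z\mid x)F_x-P(z\mid x_0)F_{x_0}\|\\&\le2\|P_x^{i+h}-P_{x_0}^{i+h}\|\ \le\ 2\|P_x^{h+L}-P_{x_0}^{h+L}\|.\end{aligned}$$
Multiply by $P(x)$, and sum over $x$ and over the at most $L$ lengths occurring in $Z$. This shows that $F_{x_0}$ has cost at most $2L\,\mathtt{disp}_{h+L}(W_\beta)$ on the class of $\beta$. Applying (D2) and summing over $\beta$ completes the proof. ■

**Definition 6 (Canonical tiers)** *The* canonical tiers *$C_1\subseteq C_2\subseteq\cdots$ of a source are defined in turn. A symbol $c$ belongs to $C_{s+1}$ if any two possible strings that end in $c$ and agree on $\mathtt{last}_{C_1},\dots,\mathtt{last}_{C_s}$ have the same tail.*

Equivalently, $c\in C_{s+1}$ when its defect with respect to $C_1,\dots,C_s$ vanishes for all $L$ and $h$.

**Theorem 7 (Largest hierarchy)** *If a hierarchy $T_1\subseteq\dots\subseteq T_t$ generates $P$, then $T_s\subseteq C_s$ for every $s\le t$, and $(C_1,\dots,C_t)$ generates $P$.*

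**Proof** A symbol of $T_1$ lies on every tier, so $T_1\subseteq C_1$. Suppose that $T_s\subseteq C_s$. Lemma 5 then applies to $C_1,\dots,C_s$ with $E=0$, for all $L$ and $h$. If $s<t$, it gives $T_{s+1}\subseteq C_{s+1}$. If $s=t$, it shows that every residual is zero. ■

## 6. Predicting without the Tiers

Defects compare the tails of individual prefixes, and a polynomial sample may contain no long prefix twice. We therefore first learn to predict the source, without yet finding its tiers. The main step is to show that a dependence on hidden tiers always leaves a proportionate trace on a few positions. In this section $X=X_1\cdots X_m$ has fixed length.

**Definition 8 (Order)** *The random string $X$* follows *a hierarchy $\Theta$ if the law of $X_{j+1}$ given $X_{\le j}$ is determined by $j$ and $\sigma_\Theta(X_{\le j})$. Thus $X$ is a Markov chain when it follows $(\Delta)$. For a function $g$ of $X$, the pair $(X,g)$ has* order $d$ *if one of the following holds.*

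- *(N) $X$ follows a hierarchy $T_1\subseteq\dots\subseteq T_t$ with $t\ge d$, and $g$ is determined by $\mathtt{last}_{T_1}(X),\dots,\mathtt{last}_{T_d}(X)$.*
- *(M) $X$ is a Markov chain, and $g$ is determined by suffixes $\mathtt{suff}^{r_i}_{T_i}(X)$ on arbitrary tiers $T_i$, where $\sum_ir_i\le d$.*

**Lemma 9 (Conditioning on a box)** *If $X$ follows $\Theta$, then so do $X$ and all its prefixes after conditioning on a box of positive probability.*

**Proof** Let the box be $A_1\times\dots\times A_m$. Given $X_{\le j}=w$, the probability that $X_i\in A_i$ for all $i>j$ has the form $\varphi_j(\sigma_\Theta(w))$. After conditioning, the probability of $c$ following $w$ is zero for $c\notin A_{j+1}$. Otherwise it is the original probability times $\varphi_{j+1}(\sigma_\Theta(wc))/\varphi_j(\sigma_\Theta(w))$. This is determined by $j$, $c$ and $\sigma_\Theta(w)$. ■

**Lemma 10 (Visibility on few positions)** *If $(X,g)$ has order $d$ and $g$ is real-valued, then*
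$$\mathbb E|g|\ \le\sum_{J\subseteq\{1,\dots,m\},\ |J|\le d}2^{|J|}\ \mathbb E\big|\mathbb E[g\mid X_J]\big|.$$

**Proof** We use induction on $d$. If $d=0$, then $g$ is constant and equality holds. The inductive step uses a last-exit decomposition, a classical device in potential theory (Chung, 1973).

Let $U=T_d$ in case (N). In case (M), let $U$ be the union of the tiers with $r_i>0$. Call position $j$ a *hit* if $j=0$ or $X_j\in U$. Let $j^+$ be the first hit after $j$, or $\infty$ if there is none, and put $G_j=\mathbb E[g\mid X_{\le j}]$. Since the event $j^+=i$ is determined by $X_{\le i}$,
$$G_j=\mathbb E[g\,\mathbf 1_{j^+=\infty}\mid X_{\le j}]+\sum_{i>j}\mathbb E[G_i\,\mathbf 1_{j^+=i}\mid X_{\le j}].$$
When $j^+=\infty$, the value of $g$ is determined by $X_{\le j}$. There is consequently no cancellation inside the first term on the right, and we obtain
$$\mathbb E[|g|;\ j\text{ is the last hit}]\le\mathbb E[|G_j|;\ j\text{ is a hit}]+\sum_{i>j}\mathbb E[|G_i|;\ j\text{ is a hit},\ j^+=i].$$
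There is exactly one last hit, and each hit other than $0$ is the successor of exactly one hit. Summing over $j$ therefore gives
$$\mathbb E|g|\le|\mathbb Eg|+2\sum_{j=1}^m\mathbb E[|G_j|;\ X_j\in U].\tag{3}$$

Now condition on an event $X_j=c$ of positive probability, where $c\in U$. We claim that $(X_{\le j-1},G_j)$ then has order $d-1$. The requirement on $X_{\le j-1}$ holds by Lemma 9.

In case (N), $G_j$ is determined by $\sigma_\Theta(X_{\le j})$. By nesting, $c$ lies on all of $T_d,\dots,T_t$. So $G_j$ depends on $X_{\le j-1}$ only through its last symbols on $T_1,\dots,T_{d-1}$.

In case (M), $G_j$ is determined by $c$ and the strings $\mathtt{suff}^{r_i}_{T_i}(X_{\le j})$. These are determined by $c$ and the corresponding suffixes of $X_{\le j-1}$. Some tier with $r_i>0$ contains $c$, and on that tier $r_i-1$ earlier symbols suffice. This proves the claim.

Apply the induction hypothesis and average over $c$. Since $\mathbb E[G_j\mid X_J,X_j]=\mathbb E[g\mid X_J,X_j]$ for $J\subseteq\{1,\dots,j-1\}$, we get
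$$\mathbb E[|G_j|;\ X_j\in U]\le\sum_{J\subseteq\{1,\dots,j-1\},\ |J|\le d-1}2^{|J|}\,\mathbb E\big|\mathbb E[g\mid X_{J\cup\{j\}}]\big|.$$
Substitute this into (3). Every nonempty set of at most $d$ positions arises exactly once, with $j$ as its largest element. ■

The predictor will scan a string from right to left and retain at most $d$ of its symbols. Whether a symbol is retained may depend on those retained already.

**Definition 11 (Patterns and trees)** *A* pattern *is a set of at most $d$ pairs $(j,a)\in\{1,\dots,m\}\times\Delta$ with distinct positions $j$. A string $x$* matches *it if $x_j=a$ for each of its pairs. A* tree *is a set $V$ of patterns that contains $\emptyset$ and is closed under removing the leftmost pair, which takes a pattern to its* parent.

*To compute $\mathtt{scan}_V(x)$, begin with $v=\emptyset$ and, for $j=m,\dots,1$, add $(j,x_j)$ to $v$ whenever the result lies in $V$. For $v\in V$, let $R_V(v)=\{x:\mathtt{scan}_V(x)=v\}$.*

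There are at most $B=(mn+1)^d$ patterns. The regions $R_V(v)$ partition $\Delta^m$, and each region is a box. Indeed, the symbols at the positions of $v$ are prescribed. At any other position $j$, a symbol $a$ is allowed exactly when adding $(j,a)$ to the part of $v$ to the right of $j$ gives a set outside $V$.

**Lemma 12 (Hidden tree)** *If $(X,g)$ has order $d$, there is a tree $V^*$ such that $g$ is constant on $R_V(v)$ for every tree $V\supseteq V^*$ and every $v\in V^*$.*

**Proof** In both cases $g$ is determined by suffixes $\mathtt{suff}^{r_i}_{T_i}$ with $\sum r_i\le d$. Consider sets of pairs with distinct positions. Put such a set in $V^*$ if each of its pairs $(j,a)$ has a tier $T_i\ni a$ such that fewer than $r_i$ of the pairs to its right carry a symbol of $T_i$. Tier $T_i$ can justify at most $r_i$ pairs, so these sets have at most $d$ elements. They form a tree.

After the scan with $V^*$ has processed position $j$, the string spelled by the current pattern has the same tier suffixes as $x_j\cdots x_m$. This follows by downward induction. Prefixing $x_j$ to both strings preserves the agreement, and $x_j$ is skipped only when it would change none of the suffixes. Hence $g(x)$ is determined by $\mathtt{scan}_{V^*}(x)$.

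Finally, suppose that $\mathtt{scan}_V(x)=v\in V^*$. Each pair added in this scan produces $v$ or an ancestor of $v$, which lies in $V^*$. Each pair skipped would produce a set outside $V$, and so outside $V^*$. The scan with $V^*$ thus makes the same decisions and also returns $v$. ■

Suppose now that we observe independent copies of $(X,Y)$, where the label $Y$ lies in a finite set $\Gamma$. For a region $R=R_V(v)$, let $q_R$ be the law of $Y$ given $X\in R$, taken to be uniform if $R$ has probability zero. For a pattern $u$ and a label $y$, define
$$D_V(v,u,y)=\Pr[X\in R,\ X\text{ matches }u,\ Y=y]-\Pr[X\in R,\ X\text{ matches }u]\,q_R(y).$$
A nonzero value shows that $v$ has missed something relevant to $Y$. We write $\hat q_R$ and $\hat D_V$ for the same quantities computed from the sample $S$.

```
Function build_predictor(S, d, γ):
    V ← the set of all patterns
    while some v ∈ V − {∅}, pattern u and label y have |D̂_V(v,u,y)| > 4γ do
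        remove v and its descendants from V
    end
    return the map ĝ sending x to q̂_R, where R is the region of x
```
**Algorithm 1:** Prediction by elimination

**Lemma 13 (Accurate prediction)** *Let $g(X)$ be the law of $Y$ given $X$, and suppose that $(X,g)$ has order $d$. Put $\gamma=\eta/(10\cdot2^d|\Gamma|B^2)$. Given $O(\gamma^{-2}(mn+\log(2|\Gamma|/\delta)))$ examples, Algorithm 1 returns $\hat g$ with $\mathbb E\|g(X)-\hat g(X)\|\le\eta$, with probability at least $1-\delta$. Its running time is polynomial in $B$, $|\Gamma|$ and the size of the sample.*

**Proof** The loop runs at most $B$ times, with at most $B^2|\Gamma|$ tests each time. This gives the time bound.

There are at most $2^{mn}$ boxes. By Hoeffding's inequality and a union bound, we may assume that the frequencies of all events $\{X\in A\}$ and $\{X\in A,\ Y=y\}$, for all boxes $A$, are within $\gamma$ of their probabilities. For a region $R$,
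$$\Pr[R]\,(\hat q_R(y)-q_R(y))=(\Pr[R]-\widehat{\Pr}[R])\,\hat q_R(y)+\widehat{\Pr}[R,Y=y]-\Pr[R,Y=y],$$
which has absolute value at most $2\gamma$. The strings of $R$ that match $u$ also form a box. It follows that $|\hat D_V-D_V|\le4\gamma$, simultaneously for all trees and all arguments.

As long as $V\supseteq V^*$, Lemma 12 gives $D_V(v,u,y)=0$ for every $v\in V^*$. Such a $v$ is never selected, and the descendants of a pattern outside $V^*$ are outside $V^*$. So $V\supseteq V^*$ throughout. On termination, $|D_V(v,u,y)|\le8\gamma$ for all $v\in V$, including $\emptyset\in V^*$.

Fix a label $y$ and a final region $R=R_V(v)$ of positive probability, and let $g_y$ be the $y$-coordinate of $g$. By Lemma 9, we may apply Lemma 10 to $X$ conditioned on $R$ and to the function $g_y-q_R(y)$. Multiplying by $\Pr[R]$ gives
$$\mathbb E[|g_y-q_R(y)|;\ X\in R]\le\sum_u2^{|u|}|D_V(v,u,y)|\le8\cdot2^dB\gamma.$$
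Replacing $q_R$ by $\hat q_R$ adds at most $2\gamma$. Summing over regions and labels gives at most $10\cdot2^d|\Gamma|B^2\gamma=\eta$. ■

Case (N) is what the next section needs. Case (M) already yields a result for variable processes. In it, each target has its own tiers, the tiers may overlap in any way, and their total number is unrestricted.

**Theorem 14 (Variable processes on arbitrary input tiers)** *Let $t\ge1$ and $k\ge2$. Let the input $X_1\cdots X_L$ be an unknown Markov chain, with aligned outputs $Y_1,\dots,Y_L\in\Gamma$. Suppose that each $a\in\Delta$ has at most $t$ unknown tiers such that, when $X_j=a$, the law $g_j$ of $Y_j$ given $X_{\le j}$ is determined by the suffixes of length $k-1$ of $X_{\le j-1}$ on those tiers.*

*From random input-output pairs one can find, with probability $1-\delta$, predictors with $\sum_j\mathbb E\|g_j-\hat g_j\|\le\varepsilon$. The time and data are polynomial in $(nL)^{t(k-1)}$, $|\Gamma|$, $1/\varepsilon$ and $\log(2/\delta)$.*

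**Proof** For each $j$ and $a$, run Algorithm 1 on the examples $(X_{\le j-1},Y_j)$ that have $X_j=a$, with $d=t(k-1)$ and $\eta=\varepsilon/(2L)$. Case (M) applies by Lemma 9. The pairs $(j,a)$ with $\Pr[X_j=a]<\varepsilon/(4nL)$ contribute at most $\varepsilon/2$ in total, whatever is predicted for them. By a Chernoff bound, a polynomial sample supplies every other pair with the examples required by Lemma 13. Those pairs contribute at most $L\eta=\varepsilon/2$. ■

## 7. Learning the Hierarchy

Let $P$ be generated by an unknown hierarchy $T_1\subseteq\dots\subseteq T_t$. The learner first builds an approximation $Q$ of $P$. It can then run $Q$ from any prefix, which allows it to estimate defects. The tolerance grows from one level to the next, in step with the loss in Lemma 5. For $1\le s\le t+1$, set
$$\theta_s=\frac{\varepsilon}{2}(12nL)^{s-t-1},\qquad h_s=(t+1-s)L+1,$$
and put $\Lambda=(t+2)L$ and $\eta=\theta_1/(12L)$.

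```
Function find_hierarchy(t, L, ε, δ):
    for m = 0, …, Λ − 1 do
        learn to predict X_{m+1} from X_{≤m} by Algorithm 1,
            with d = t and error η/Λ
    end
    Q ← the source given by these predictors (uniform after Λ symbols)
    H_0 ← ∅
    for s = 1, …, t do
        for each c ∈ Δ do
            ê(c) ← estimate of e_s^{h_s}(c), obtained by simulating Q
        end
        H_s ← H_{s−1} ∪ {c | ê(c) ≤ 2θ_s}
    end
    on fresh words, count the positions j < L at which
        σ_t(X_{≤j}) = β and X_{j+1} = c, for each β and c
    normalize the counts for each β (uniformly if all are zero)
    return H_1, …, H_t and this table
```
**Algorithm 2:** Hierarchy induction

Each prediction problem in the first loop has order $t$, by case (N). We run each with failure probability $\delta/(3\Lambda)$. By Lemma 13, with probability at least $1-\delta/3$,
$$\sum_{|w|<\Lambda}P(w)\,\|P_w^1-Q_w^1\|\le\eta.\tag{4}$$

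**Lemma 15 (Estimating defects)** *Suppose that (4) holds. Given $s\le t$, a symbol $c$ and any $H_1\subseteq\dots\subseteq H_{s-1}$, the defect $e_s^{h_s}(c)$ can be estimated to within $\theta_1$, with probability $1-\delta'$ and without further data. The time is polynomial in $(tnL)^t$, $1/\varepsilon$, $\log(2/\delta')$ and the size of $Q$.*

**Proof** Write $h=h_s$, and note that $L+h\le\Lambda$. We first compare the defects under $P$ and $Q$. Let each class $W$ include its impossible strings, which have weight zero.

Replacing the laws $P^h_w$ by $Q_w^h$, while keeping the weights $P(w)$, changes the dispersion of $W$ by at most $2\sum_{w\in W}P(w)\|P_w^h-Q_w^h\|$. Next, for fixed symmetric distances $d_{ww'}\in[0,2]$, consider the function
$$p\mapsto\sum_{w,w'}p_wp_{w'}d_{ww'}\Big/\sum_wp_w$$
of nonnegative weights. Its partial derivatives lie in $[-2,4]$, and it tends to $0$ at $p=0$. Replacing the weights therefore changes the dispersion by at most $4\sum_{w\in W}|P(w)-Q(w)|$.

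By (1) and (4), for each $j\le L$ both $\sum_{|w|=j}P(w)\|P^h_w-Q^h_w\|$ and $\sum_{|w|=j}|P(w)-Q(w)|$ are at most $\eta$. The classes are disjoint, so the two defects differ by at most $6L\eta=\theta_1/2$.

It remains to estimate the defect under $Q$. Write the dispersion of a class $W$ as $N/M$, as in Definition 3, so that $M\le L$ and $N\le2M^2$. Draw independent prefixes $w,w'$ from $Q$, with independent uniform lengths in $\{1,\dots,L\}$, and draw $z$ from $Q_w^h$. Then
$$M=L\Pr[w\in W],\qquad N=2L^2\,\mathbb E\Big[\max\Big(0,1-\frac{Q(z\mid w')}{Q(z\mid w)}\Big);\ w,w'\in W\Big].$$
These are means of bounded variables that we can sample efficiently.

Let $\kappa=\theta_1/(8L(n+1)^t)$, and use Hoeffding's inequality to estimate every $M$ and $N$ to within $\kappa^2$. If $\hat M<\kappa$, report zero for the class, with error at most $2M\le4\kappa$. Otherwise report $\hat N/\hat M$, with error at most $(1+2L)\kappa$. There are at most $(n+1)^t$ classes, so the total error is at most $\theta_1/2$. ■

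**Lemma 16 (Adequate tiers)** *Suppose that every estimate $\hat e(c)$ is within $\theta_1$ of the true defect. Then for every $s\le t$ we have $T_s\subseteq H_s$, and $e_s^{h_s}(c)\le3\theta_s$ for all $c\in H_s$. Moreover, $\rho_t^1\le\varepsilon/2$.*

**Proof** We use induction on $s$. First, every $c\in T_s\cup H_{s-1}$ has defect at most $\theta_s$ at level $s$. For $s=1$ the defect is zero. For $s>1$ we have $h_s+L=h_{s-1}$, so Lemma 5 and the induction hypothesis bound it by $4L\cdot3n\theta_{s-1}=\theta_s$.

All these symbols pass the test, since $\theta_1\le\theta_s$. Thus $T_s\subseteq H_s$, and $H_s$ consists exactly of the symbols that pass. Each of them has defect at most $3\theta_s$. Finally, the second part of Lemma 5 gives $\rho^1_t\le12nL\theta_t=\varepsilon/2$. ■

**Lemma 17 (Accurate table)** *If $\rho_t^1\le\varepsilon/2$, then $(nL)^{O(t)}\varepsilon^{-2}\log(2/\delta)$ fresh words suffice for the returned source $\hat P$ to satisfy $\|P_\lambda^L-\hat P_\lambda^L\|\le\varepsilon$, with probability at least $1-\delta/3$.*

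**Proof** Let $N(\beta,c)$ be the expected count per word, and let $\hat N(\beta,c)$ be its sample mean. The normalization of $N(\beta,\cdot)$ is the mean law in (D3) for the class of $\beta$ in $\rho_t^1$. Hence (1), (D3) and (2) give
$$\|P_\lambda^L-\hat P_\lambda^L\|\le\rho_t^1+2\sum_{\beta,c}|N(\beta,c)-\hat N(\beta,c)|.$$
There are at most $n(n+1)^t$ counts, and each lies between $0$ and $L$ on any one word. Hoeffding's inequality makes the last term at most $\varepsilon/2$. ■

**Theorem 18 (Learning nested tiers)** *Let $t,L\ge1$ and $0<\varepsilon,\delta<1$. Let $P$ be any source generated by a hierarchy of height $t$. Algorithm 2 uses $(tnL)^{O(t)}\varepsilon^{-2}\log(2/\delta)$ random words and time polynomial in this number. With probability at least $1-\delta$, it returns a hierarchy $H_1\subseteq\dots\subseteq H_t$ and a table with the following properties.*

1. *The source $\hat P$ that they define satisfies $\|P_\lambda^L-\hat P_\lambda^L\|\le\varepsilon$.*
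2. *Every hierarchy $T_1\subseteq\dots\subseteq T_t$ that generates $P$ has $T_s\subseteq H_s$ for all $s$.*
3. *If $L\ge L_0$ and $\varepsilon<\varepsilon_0$, where $L_0$ and $\varepsilon_0>0$ depend only on $P$ and $t$, then $H_s=C_s$ for all $s$.*

**Proof** The bounds on time and data follow from Lemmas 13, 15 and 17. Taking $\delta'=\delta/(3tn)$ in Lemma 15 makes the total failure probability at most $\delta$. Parts 1 and 2 follow from Lemmas 16 and 17, since the hypothesis of Lemma 16 does not depend on the choice of generating hierarchy.

For part 3, consider each $s\le t$ and $c\notin C_s$. Choose possible strings $w,w'$ that end in $c$ and have the same last symbols on $C_1,\dots,C_{s-1}$, together with an $h$ for which $P_w^h\ne P_{w'}^h$. Let $L_0$ bound all these lengths and horizons. Let $\varepsilon_0$ be the least of the positive numbers
$$\min(P(w),P(w'))\,\|P^h_w-P^h_{w'}\|.$$
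If there are no such $s$ and $c$, take $L_0=\varepsilon_0=1$.

Suppose inductively that $H_r=C_r$ for $r<s$. Symbols in $C_s$ have defect zero and are accepted. For $c\notin C_s$, the chosen strings lie in one class and $h_s\ge h$. By (D1) and the triangle inequality, the defect of $c$ is at least $\varepsilon_0>\varepsilon\ge3\theta_s$. Lemma 16 gives $c\notin H_s$. ■

The horizon $L$ costs little when words are finite. If their mean length is at most $\ell$, then with $L>\ell/\varepsilon$ all but an $\varepsilon$ fraction end within the horizon. The distribution on whole words is then learned to within $O(\varepsilon)$.

The exponent must grow linearly with $t$. Take disjoint sets $A_1,\dots,A_t$ of size $b=\lfloor(n-3)/t\rfloor$, and consider words $a_1\cdots a_t\,f(a_1,\dots,a_t)$ with independent uniform $a_s\in A_s$ and an arbitrary bit-valued $f$. The tiers $T_s=A_1\cup\dots\cup A_s\cup\{0,1,\ltimes\}$ generate this source. For random $f$, an unseen value cannot be predicted, so $\Omega(b^t)$ words are needed even when the tiers are supplied.

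## 8. Crossing Tiers and Wider Windows

Theorem 18 assumes that the tiers are nested and that the window has size 2. We now show that neither assumption can be dropped. The argument follows the method of Pitt and Valiant (1988) for learners whose hypotheses have a prescribed form.

**Theorem 19 (Hardness)** *Consider either (a) the sources generated by two arbitrary tiers with window 2, or (b) the sources generated by two nested tiers with window 3. Unless NP = RP, no algorithm running in time polynomial in $n$ and $1/\varepsilon$ can, for every $P$ in the class and with probability $2/3$, use random words to return a grammar of the same class with $\|P^9_\lambda-\hat P^9_\lambda\|\le\varepsilon$.*

**Proof** In each reduction, $P$ is uniform on an explicit list of $M$ words of length at most 9, so it is easy to sample. We take $\varepsilon=1/(4M)$. Say that a possible prefix $x$ with $|x|<9$ *forces* $c$ if $P(c\mid x)=1$. An accurate $\hat P$ then gives probability at least $3/(4M)$ to $xc$, and at most $1/(4M)$ to the other one-symbol extensions of $x$ together. Hence prefixes that force different symbols must have different states in the returned grammar.

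(a) We reduce from the following NP-complete problem (Darmann and Döcker, 2020). We are given triples of distinct vertices, any two triples sharing at most one vertex. The question is whether the vertices can be coloured with two colours so that no triple is monochromatic.

Order each triple arbitrarily. For each original vertex $w$, add a triple $(u,v,w)$ with fresh vertices $u$ and $v$. This does not affect colourability. For each triple $e=(u,v,w)$, take a fresh symbol $z_e$ and the words
$$z_e\,u\,w\,0\qquad\text{and}\qquad z_e\,v\,w\,1.$$

Given a valid colouring, put each vertex on the tier of its colour and every other symbol on both tiers. We check that the state determines the next-symbol law. This is immediate for the empty prefix and for prefixes that end in a non-vertex. A state consisting of $z_e$ and either $u$ or $v$ forces $w$. A state consisting of $z_e$ and $w$ arises in at most one of the two words, because $e$ is not monochromatic. A state consisting of two vertices determines the triple and the word. So $P$ belongs to the class.

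Conversely, consider any accurate grammar with two tiers. The states of $z_eu$ and $z_euw$ differ, so $w$ lies on some tier. The states of $z_euw$ and $z_evw$ differ, so some tier omits $w$ and contains $u$ or $v$. Every original vertex is last in some triple, and hence lies on exactly one tier. Colouring it by that tier leaves no original triple monochromatic.

(b) We reduce from 3-SAT, using the literals as symbols. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take fresh symbols $c_0,\dots,c_4$ and the words
$$c_0\ell_1c_1\ell_2c_2\ell_3c_3c_4\,1\qquad\text{and}\qquad c_0c_1c_2c_3c_4\,0.$$
For each variable $x$, take a fresh symbol $q$ and the words $q\,x\,\bar x\,1$ and $x\,\bar x\,0$.

Given a satisfying assignment, let the outer tier be $\Delta$. Let the inner tier consist of the true literals and the symbols $q$. The suffix on the outer tier determines the next-symbol law, except when it is $c_3c_4$ or $x\bar x$. In the first case, the next symbol is $1$ exactly when the inner suffix is nonempty. In the second case, it is $1$ exactly when the inner suffix contains $q$. So $P$ belongs to the class.

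Conversely, consider any accurate grammar with two nested tiers. The prefixes $c_0c_1c_2$, $c_0c_1c_2c_3$ and $c_0c_1c_2c_3c_4$ force different symbols, so $c_3$ and $c_4$ lie on the outer tier. The inner tier must therefore distinguish the two words of the clause just before their final bits, and so it contains a literal of the clause. It cannot contain both $x$ and $\bar x$, since $qx\bar x$ and $x\bar x$ would then have the same state. Its literals thus extend to a satisfying assignment.

In both cases, we run the learner for its allotted time, extract a candidate solution from its tiers, and check it. This accepts positive instances with probability at least $2/3$ and never accepts negative ones. ■

## 9. Discussion and Conclusion

Burness and McMullin (2020) proposed nesting to limit the patterns that multiple tiers can express. For sources, we have shown that it also makes the tiers learnable. Nesting lets a symbol overwrite all the outer tiers at once, and both key lemmas depend on this. It ends the induction in Lemma 10 after $t$ steps, and it makes the greedy choice in Lemma 5 safe. Without it, Theorem 19(a) confirms the conjecture of Burness and McMullin (2021a) for randomly drawn positive data, already with two tiers.

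Our criterion differs from theirs, and Theorem 18 does not subsume their theorem. It needs no underlying forms and allows gaps and variation, but it assumes that one hierarchy governs the whole distribution of words. Target specification allows a separate hierarchy for each input element. Theorem 14 allows this freedom, and more, for input tiers, although it returns predictors rather than tiers. We have not proved the corresponding statement for output tiers.

Theorem 19 concerns finding the tiers, and it leaves room for learners that use other representations. Suppose, for instance, that two tiers $A$ and $B$ cover the alphabet, and recode each word by its successive bigrams, padding the first with a start marker. Take all bigrams as the outer tier. For the inner tier, omit those whose symbols both lie in $A\setminus B$ or both lie in $B\setminus A$. The latest bigrams on these two tiers determine $\mathtt{last}_A$ and $\mathtt{last}_B$, so Theorem 18 learns the distribution. Whether every source with a fixed number of crossing tiers and a fixed window can be learned efficiently in some representation remains open.
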